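# On non-identifiability of the drift in stochastic differential equations observed at a single time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that the drift of a scalar stochastic differential equation with known constant volatility and known starting point is not determined by the law of the solution at a fixed time. For every observation time and every $N$ we construct $N$ smooth, time-independent drifts which produce the same law. This is done on a bounded interval with reflection and an interior starting point, and on the real line, where unbounded drifts are allowed. For sufficiently large observation times it extends to all initial distributions with bounded support and no mass on the boundary. On a bounded interval the ambiguity persists under small perturbations of the law, and there is a smooth drift near which the $L^2$ and Kullback-Leibler tangential cone conditions fail for all constants. Hence these conditions, which Dunker and Hohage verified for stationary data, do not carry over to ensembles observed at a finite time.

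## 1. Introduction

The motion of a particle driven by a force and by noise is commonly described by a stochastic differential equation

$$dX_t=\mu(X_t)\,dt+\sigma\,dW_t. \tag{1}$$

We consider the scalar case. The domain $D$ is either $\mathbb R$ or a bounded open interval with reflecting endpoints. The constant $\sigma>0$ and the law $u_0$ of $X_0$ are known, and the drift $\mu$ is unknown. Dunker & Hohage [5] estimate $\mu$ by penalized maximum likelihood from two types of data:

1. the positions of $n$ independent paths at one time $T$;
2. equidistant observations of a stationary path, treated as an independent sample of the invariant density.

Data of the first type have the density $F(\mu):=u(T,\cdot)$, where $u$ solves the Fokker-Planck equation

$$\partial_tu=\partial_x\Big(\frac{\sigma^2}{2}\partial_xu-\mu u\Big),\qquad u(0,\cdot)=u_0, \tag{2}$$

with no flux through $\partial D$.

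The convergence theorems in [5] assume a variational source condition on a set $\mathfrak B$ of drifts. For a squared Hilbert norm as penalty, true drift $\mu^\dagger$ and $u^\dagger=F(\mu^\dagger)$, it reads

$$\beta\|\mu-\mu^\dagger\|^2\le\|\mu\|^2-\|\mu^\dagger\|^2+\Lambda\big(\mathcal T(u^\dagger;F(\mu))\big),\qquad\mu\in\mathfrak B. \tag{3}$$

Here $\beta>0$, $\Lambda(0)=0$, and $\mathcal T$ is a shifted Kullback-Leibler divergence. We only use that $\mathcal T(u;v)\ge0$, with equality if and only if $u=v$. The nonlinearity of $F$ is controlled by the tangential cone condition of Hanke, Neubauer & Scherzer [8],

$$\|F(\tilde\mu)-F(\mu)-F'[\mu](\tilde\mu-\mu)\|_{L^2}\le\eta\|F(\tilde\mu)-F(\mu)\|_{L^2},\qquad\mu,\tilde\mu\in\mathfrak B. \tag{4}$$

The Newton method requires a variant due to Hohage & Werner [9], one half of which is

$$C^{-1}\mathcal T(u^\dagger;F(\tilde\mu))-\eta\,\mathcal T(u^\dagger;F(\mu))\le\mathcal T\big(u^\dagger;F(\mu)+F'[\mu](\tilde\mu-\mu)\big). \tag{5}$$

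For the stationary equation, both cone conditions are established in [5] near every sufficiently smooth drift. In that case a scalar drift is also identifiable, since $\mu=\sigma^2u'/(2u)$. However, only data of the first type are truly independent. For such data, [5, Section 5] reports good reconstructions from paths with a common starting point, but the conditions are not verified.

We will show that they fail in general, and that identifiability fails as well. Our assumption is

$$u_0(D)=1,\qquad\operatorname{diam}\operatorname{supp}u_0\le c\,\sigma\sqrt T \tag{6}$$

with a small constant $c>0$. It holds for all $T$ if $X_0$ is a point of $D$. For every $N$, and $c$ depending only on $N$, we construct $N$ smooth drifts with the same image under $F$ (Theorem 7). For bounded $D$ we also find a smooth drift at which $F$ folds (Theorem 8). On no ball around this drift does (4) or (5) hold, and on no such ball is any estimator uniformly consistent (Corollary 9).

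Parabolic inverse problems with final data have a long history. Isakov [10] proved uniqueness under monotonicity assumptions and gave a counterexample for an unknown source. Further counterexamples for sources are due to Kostin [12], and one for a zeroth order coefficient to Cristofol & Kawano [4]. Cen, Zhang & Zhang [3] study the reconstruction of a drift from a final measurement. Identification from several marginals is treated by Guan et al. [7], Nguyen & Malysheva [14] and Botvinick-Greenhouse & Yang [2]. Tenbrinck et al. [17] adapt the approach of [5] to tracked particles and prove a weakened cone condition. Their data are whole transition kernels, to which our examples do not apply. We know of no earlier example of two scalar drifts with the same constant volatility, starting point and law at time $T$.

We first construct birth-death chains with the desired properties and then approximate them by diffusions. Viewing such chains as degenerate diffusions is classical, see Kac & Krein [11]. Ekström, Hobson, Janson & Tysk [6] and Noble [15] used this view to prove existence of martingale diffusions with a prescribed marginal. The jump rates which arise for an unknown drift are those of the scheme of Scharfetter & Gummel [16].

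Section 2 reduces the problem to finite chains, and Section 3 constructs these chains. The main theorems and their statistical consequences follow in Section 4.

## 2. Fokker-Planck equation

After rescaling space and time we may assume $\sigma^2=2$ and $T=1$. On $\mathbb R$ we only use continuous drifts for which $\exp\int_0^x\mu$ is integrable. The diffusion is then positive recurrent and does not explode.

*The flux as unknown.* The probability flux to the left is $B_\mu u:=u'-\mu u$. Given a positive density $\rho$ and a function $j$, the drift $\mu=(\rho'-j)/\rho$ satisfies $B_\mu\rho=j$. Hence

$$j-B_\mu F(\mu)=B_\mu(\rho-F(\mu)). \tag{7}$$

The kernel of $B_\mu$ is spanned by a positive function, whereas $\rho-F(\mu)$ has integral zero. So (7) vanishes if and only if $F(\mu)=\rho$.

*Regular zeros and folds.* Let $H(j,s)$ be analytic, with $j$ and $H$ in a Banach space and $s\in\mathbb R$. A zero of $H$ is *regular* if $\partial_jH$ is invertible. It is a *fold* if $\partial_jH$ has a one-dimensional kernel $\mathbb R\phi$ and a closed range of codimension one which contains neither $\partial_sH$ nor $\partial_j^2H(\phi,\phi)$. We use three standard consequences of the implicit function theorem and Lyapunov-Schmidt reduction (cf. [13]).

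- Both notions are preserved by changes of the variable $j$, by multiplication of $H$ with an invertible operator depending on $(j,s)$, and by elimination of unknowns through the implicit function theorem.
- Regular zeros, with $s$ fixed, and folds persist under real analytic perturbations which are uniformly small on a complex neighborhood.
- Near a fold the zeros form an analytic curve $(j(\tau),s(\tau))$ with $j'(0)=\phi$ and $s'(0)=0\ne s''(0)$. The zeros with $\tau\ne0$ are regular.

*A discrete problem.* A *chain* consists of masses $\nu_0,\dots,\nu_m>0$, resistances $r_1,\dots,r_m>0$ and a time $t>0$, where $m\ge2$. Edge $i$ joins the states $i-1$ and $i$. For $j\in\mathbb R^m$ the jump rates across this edge, to the left and to the right, are

$$q_i^-=\frac{j_i}{\nu_i(1-e^{-r_ij_i})},\qquad q_i^+=\frac{j_i}{\nu_{i-1}(e^{r_ij_i}-1)},\qquad\text{so that}\quad q_i^-\nu_i-q_i^+\nu_{i-1}=j_i. \tag{8}$$

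Let $M$ be the tridiagonal matrix with $M_{i-1,i}=q_i^-$, $M_{i,i-1}=q_i^+$ and zero column sums. We place the total mass $|\nu|=\sum_{i=0}^m\nu_i$ in state 1 and set

$$p(t):=|\nu|\,e^{tM}\delta_1,\qquad P(j,s):=(\nu_i-p_i(t))_{i=1}^m,$$

where the parameter $s$ is added to $r_m$. The substitution $(\nu,r,j,t)\mapsto(\nu/|\nu|,\,r|\nu|/t,\,jt/|\nu|,\,1)$ leaves $tM$ unchanged. In this section we may therefore assume $|\nu|=t=1$.

*Approximation by diffusions.* Let $\ell=2m+1$. We divide $I=[0,\ell]$ into sites $S_i=[2i,2i+1]$ and edges $E_i=[2i-1,2i]$, and put

$$\bar a=\sum_i\nu_i1_{S_i},\qquad\bar b=\sum_ir_i1_{E_i},\qquad\omega(y)=\min(y,\ell-y),\qquad\Omega=\{\omega<\tfrac14\}.$$

Let $\mathbb Y$ be the Banach space of all $j\in C(I)$ with $\|j\|_{\mathbb Y}:=\|j/\omega\|_\infty<\infty$. Fix a smooth $\Theta:I\to[0,1]$ which is 0 on $[0,2]$ and 1 on $[3,\ell]$.

We call a triple of functions $(a,b,U_0)$ on $I$ *$\delta$-admissible* if $a,b\ge0$, $\int a=1$, and

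$$\begin{gathered}a=\bar a\quad\text{and}\quad b\le\delta(\omega\ln\omega)^{-2}\quad\text{on }\Omega,\\ \|a-\bar a\|_{L^1}+\|\omega(b-\bar b)\|_{L^1}+\|b(U_0-\Theta)\|_{L^1}\le\delta.\end{gathered} \tag{9}$$

The *limit triple* $(\bar a,\bar b,\Theta)$ is $\delta$-admissible for every $\delta$. For $G\in C(I)$ and $|\arg z|\le3\pi/4$ consider the boundary value problem

$$w'-ae^G\varphi=-\Theta',\qquad\varphi'-zbe^{-G}w=zbe^{-G}(\Theta-U_0),\qquad w(0)=w(\ell)=0. \tag{10}$$

It will turn out to be the Laplace transform of (2). Let $\Gamma$ be the upward oriented boundary of the sector $|\arg z|\le3\pi/4$.

**Lemma 1.** *Let $\mathcal G=\{G\in C(I;\mathbb C):\|G\|_\infty<R,\ \|\operatorname{Im}G\|_\infty<\pi/16\}$, and let $\delta$ be sufficiently small depending on $R$ and the chain. For every $\delta$-admissible triple and $G\in\mathcal G$, problem (10) has a unique solution with $\varphi\in W^{1,1}(I)$, and*

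$$\mathcal J(G):=\frac1{2\pi i}\int_\Gamma e^zw\,dz$$

*defines a bounded holomorphic map $\mathcal G\to\mathbb Y$. If $\bar{\mathcal J}$ is the map for the limit triple, then $\sup_{\mathcal G}\|\mathcal J-\bar{\mathcal J}\|_{\mathbb Y}\le C\delta$.*

*Proof.* All constants depend only on $R$ and the chain. Let $\|f\|_*=\|f\|_{L^1}+\|f\|_{L^\infty(\Omega)}$. We consider the operator

$$\mathcal L(w,\varphi)=(w'-ae^G\varphi,\ \varphi'-zbe^{-G}w)=:(f_1,f_2)$$

on pairs with $w(0)=w(\ell)=0$, $\|w'\|_*<\infty$ and $\varphi\in W^{1,1}$. Put

$$\varepsilon=\|f_1\|_*+\|f_2\|_{L^1},\qquad\Phi=\|\varphi\|_\infty+\varepsilon,\qquad Q=\int a|\varphi|^2.$$

Integrating the first equation from the nearer endpoint gives

$$|w|\le C\Phi\,\omega,\qquad|w|\le C(\sqrt Q+\varepsilon)\sqrt\omega.$$

From $\int(\varphi\overline w)'=0$ we obtain

$$\int a\,\overline{e^G}|\varphi|^2+z\int be^{-G}|w|^2=-\int(\varphi\overline{f_1}+f_2\overline w).$$

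The arguments of the two terms on the left differ by at most $7\pi/8$. Therefore $Q\le C\varepsilon\Phi$.

As $\int a=1$, we have $\min|\varphi|\le\sqrt Q$, and the second equation yields

$$\Phi\le\sqrt Q+2\varepsilon+C|z|\int b|w|.$$

We split the integral at $\omega=\omega_0:=\frac14e^{-C_1\delta|z|}$. By (9), $\int_{\omega<\omega_0}b\omega\le2\delta/|\ln\omega_0|$. If $C_1$ is large, the first bound on $w$ thus shows that the set $\{\omega<\omega_0\}$ contributes at most $\Phi/2$. On its complement we use the second bound and $\int b\omega\le C$. This gives $\Phi\le C(1+|z|)\omega_0^{-1/2}\sqrt{\varepsilon\Phi}$, and hence

$$\|w\|_{\mathbb Y}+\|\varphi\|_\infty\le C(1+|z|)^2e^{C_1\delta|z|}\,\varepsilon. \tag{11}$$

The equations then bound $\|w'\|_*$ and $\|\varphi'\|_{L^1}$ as well.

For $z=0$ the operator $\mathcal L$ is invertible because $\int ae^G\ne0$. By (11) and the method of continuity it is invertible in the whole sector. Like $\mathcal L$, the inverse is holomorphic in $(z,G)$.

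By (9), the operator and the right hand side of (10) differ from those of the limit triple by $O(\delta(1+|z|))$. So the two solutions $w$ differ in $\mathbb Y$ by at most $C\delta(1+|z|)^5e^{2C_1\delta|z|}$. Since $|e^z|=e^{-|z|/\sqrt2}$ on $\Gamma$, all claims follow for $\delta\le\min(1,1/(4C_1))$. ∎

In the next statement, functions on $I$ are regarded as functions on $D$ by means of a diffeomorphism $(0,\ell)\to D$ constructed in the proof.

**Proposition 2.** *Suppose that for some chain $P$ has $N$ regular zeros with $s=0$, or a fold with $s=0$. Then there is $c>0$, independent of $D$, such that for every $u_0$ with $u_0(D)=1$ and $\operatorname{diam}\operatorname{supp}u_0\le c$ the following holds. There are smooth positive probability densities $\rho^s$ on $\overline D$ for which*

$$H(j,s):=j-B_\mu F(\mu),\qquad\mu=\mu_{j,s}:=\frac{(\rho^s)'-j}{\rho^s}, \tag{12}$$

*has $N$ regular zeros in $\mathbb Y\times\{0\}$, or a fold in $\mathbb Y\times\mathbb R$, respectively. The drifts belonging to these zeros, and to all nearby real or complex zeros, are smooth. For bounded $D$ they form a bounded set in every $C^k(\overline D)$.*

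*Proof.* Fix $\chi\in C_c^\infty(\operatorname{int}E_m)$ with $\int\chi\bar b=1$. For an admissible triple and small $s$ define

$$Z_s=\int\frac a{1+s\chi},\qquad G_{j,s}(y)=-\ln(1+s\chi(y))-Z_s\int_0^yj(1+s\chi)b,\qquad H(j,s)=j-\mathcal J(G_{j,s}). \tag{13}$$

In step 4 we check that this agrees with (12) for a suitable triple.

1) *The limit triple.* Denote its map (13) by $\bar H$. Here $Z_s=1$, and $G_{j,s}$ has a constant value $G_i$ on $S_i$. In (10), $\varphi$ is constant on sites, and $W:=w+\Theta$ is constant on edges and affine on sites. Since $\int_\Gamma e^zdz=0$, the function $\bar{\mathcal J}(G_{j,s})$ lies in the space $\mathbb Y_0\cong\mathbb R^m$ of elements of $\mathbb Y$ which are constant on edges and affine on sites.

Let $j\in\mathbb Y_0$ be real with value $j_i$ on $E_i$. With $r_m+s$ in place of $r_m$ we have

$$G_i=G_{i-1}-r_ij_i,\qquad\int_{S_i}\bar ae^G=\nu_ie^{G_i},\qquad\int_{E_i}\bar be^{-G}=e^{-G_{i-1}}\frac{e^{r_ij_i}-1}{j_i}.$$

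Write the increment of $W$ over $S_i$ as $z\hat p_i$. Integrating (10) over sites and edges gives $w|_{E_i}=q_i^-\hat p_i-q_i^+\hat p_{i-1}$. Taking differences, we find $(z-M)\hat p=\delta_1$. Laplace inversion and (8) now yield

$$\bar H(j,s)|_{E_i}=q_i^-(\nu_i-p_i(1))-q_i^+(\nu_{i-1}-p_{i-1}(1)).$$

The vector $\nu-p(1)$ has sum zero, and a vector with zero flux is a multiple of the invariant distribution. So $\bar H|_{\mathbb Y_0}$ is $P$ multiplied by an invertible matrix. Since $\bar H(j,s)-j\in\mathbb Y_0$ for all $j\in\mathbb Y$, regular zeros and folds of $P$ are regular zeros and folds of $\bar H$ on $\mathbb Y$.

2) *Perturbation.* Choose $R$ and complex neighborhoods of these zeros on which $G_{j,s}$ stays in $\mathcal G$, at a positive distance from its boundary. Passing to a $\delta$-admissible triple changes $G_{j,s}$ by $O(\delta)$. By Lemma 1, $H-\bar H=O(\delta)$ uniformly on these neighborhoods. Thus the regular zeros, or the fold, persist for all $\delta$-admissible triples once $\delta$ is small.

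3) *A smooth triple.* Choose a compact interval $D_0\subset D$ with $0<|D_0|\le2c$ such that each component of $D\setminus D_0$ either is $u_0$-null, or has length and $u_0$-measure at most $c$. The second case is needed only if the support of $u_0$ reaches $\partial D$.

Start with smooth positive functions $a,b$ on $I$ such that $\int a=1$, $a=\bar a$ on $\Omega$ and on the middle half of $S_1$, and $b\le c$ on $\Omega$. We take them within distance $c$ of $\bar a,\bar b$ in $L^1$. As $\bar a\bar b=0$, we can also make $\int\sqrt{ab}$ as small as we like.

Now increase $b$ until the integrals of $\sqrt{ab}$ over $[0,2]$, $S_1$ and $[3,\ell]$ equal the lengths of the left component, of $D_0$ and of the right component.

- For $D_0$, add a smooth bump of height $O(c^2)$ in the middle half of $S_1$.
- For a component of length at most $c$, add such a bump in the corresponding part of $\Omega$.
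- For any other component, add there a smooth function bounded by $c(\omega\ln\omega)^{-2}$. Since $\int_0dy/(y|\ln y|)=\infty$, every length can be reached, including $\infty$. For a finite length we take the added function to vanish near $\partial I$.

Define the increasing diffeomorphism $x:(0,\ell)\to D$ by $x'=\sqrt{ab}$ and $x(S_1)=D_0$. Set

$$U_0(y)=u_0((-\infty,x(y)]),\qquad\rho=\sqrt{a/b},\qquad\rho^s=\frac{\rho}{Z_s(1+s\chi)}.$$

Then $\rho\,dx=a\,dy$ and $dx/\rho=b\,dy$. In particular, $\rho^s$ is a probability density.

We have $U_0=\Theta$ on the side of a null component. On the side of a component with mass, $|U_0-\Theta|\le c$ and $\int b\le C$. Moreover $\int_{S_1}b=O(c)$. Hence the triple is $O(c)$-admissible, and we fix $c$ so small that step 2 applies.

4) *Identification.* Let $G\in\mathcal G$ be real and continuously differentiable in $x$, and let $\mu=\partial_x(\ln\rho+G)$. This diffusion has the finite speed measure $ae^Gdy$ and the scale measure $be^{-G}dy$. Let $U(t,\cdot)$ be the distribution function of $X_t$. For $z>0$ let $g_z$ be the Green function with respect to the speed measure, and put

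$$W=z\int_0^\infty e^{-zt}U(t,\cdot)\,dt,\qquad\varphi=z\int g_z(\cdot,x')\,u_0(dx').$$

The product formula for $g_z$ in terms of the increasing and decreasing solutions (see [1, Chapter II]) gives $W'=ae^G\varphi$ and $\varphi'=zbe^{-G}(W-U_0)$. It also gives $g_z(x,x')\le g_z(x',x')$, so $\varphi$ is bounded. Thus $(W-\Theta,\varphi)$ is the solution of (10).

The transition semigroup is self-adjoint, and integration against $u_0$ is continuous on the domain of its generator. Therefore $W$ continues holomorphically to the sector, and the contour formula for analytic semigroups yields

$$\mathcal J(G)=\partial_tU(1,\cdot)=B_\mu F(\mu).$$

For $G=G_{j,s}$ we have $\mu=\mu_{j,s}$. So (12) and (13) agree.

5) *Smoothness.* For $k\ge0$ let $(w_k,\varphi_k)=\frac1{2\pi i}\int_\Gamma z^ke^z(w,\varphi)\,dz$. By (11) these are continuous functions, bounded uniformly in $G\in\mathcal G$. The right hand sides of (10) are polynomials in $z$ and integrate to zero. At a zero of $H$ we have $j=w_0$, and hence

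$$w_k'=ae^G\varphi_k,\qquad\varphi_k'=be^{-G}w_{k+1},\qquad G'=-\frac{s\chi'}{1+s\chi}-Z_s(1+s\chi)b\,w_0.$$

If $G$ and all $w_k,\varphi_k$ are of class $C^l$, they are therefore of class $C^{l+1}$. For bounded $D$ the coefficients are smooth on the closed interval $I$, and the induction gives uniform bounds up to the boundary. ∎

## 3. Birth-death chains with many solutions

We first describe the idea. Almost all mass drops from state 1 into state 0. An exponentially small part crosses barriers to the right, is stored in traps and returns slowly. At a large time $t$ the last trap dominates, and each of the other traps contributes a correction of relative size $\theta/t$. To keep $p(t)$ fixed, the rates have to change by $O(\theta/t)$. Over the time $t$ this changes $\theta$ itself by a factor of order one. We design the traps so that this feedback is positive. Each of them then leads to an equation $\theta=\gamma e^{\vartheta\theta}$ with $\vartheta>0$, which has two solutions for small $\gamma>0$.

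We write $(\Sigma v)_i=\sum_{l\ge i}v_l$ for tail sums and $\mathbf 1=(1,\dots,1)$. An infinite resistance $r_i$ means $q_i^+=0$ and $q_i^-=j_i/\nu_i$.

*A single trap.* Consider three states with masses $(9/5,\,1,\,4/3)$, where the edges to their left have resistances $(\infty,\,r_\star,\,\ln2)$. Let $M_\star(j)$ be the $3\times3$ part of $M$ belonging to these states, for $j$ near $\mathbf 1$, and let $-\lambda(j)$ be its largest eigenvalue. Let $v$ be the corresponding eigenvector at $j=\mathbf 1$, normalized to sum one.

**Lemma 3.** *For large finite $r_\star$ the matrix $M_\star(\mathbf 1)$ is irreducible, has three simple negative eigenvalues, and*

$$\vartheta:=\nabla\lambda(\mathbf 1)\cdot(\mathbf 1-\Sigma v)-\lambda(\mathbf 1)>0.$$

*Proof.* Irreducibility is clear. As $r_\star\to\infty$, the matrix converges together with its derivatives in $j$. It suffices to check the other claims for $r_\star=\infty$, where

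$$M_\star(\mathbf 1)=\begin{pmatrix}-5/9&1&0\\0&-2&3/2\\0&1&-3/2\end{pmatrix}.$$

The eigenvalues are $-\frac12,-\frac59,-3$, and $v=(18,1,1)/20$. Near $\mathbf 1$, $\lambda$ is the smaller root of

$$\lambda^2-(q_2^-+q_3^++q_3^-)\lambda+q_2^-q_3^-=0,$$

where $q_2^-=j_2$, $q_3^+=j_3/(2^{j_3}-1)$ and $q_3^-=\frac34(j_3+q_3^+)$. Differentiation gives $\nabla\lambda(\mathbf 1)=(0,\frac25,\frac{1+\ln2}{10})$. Thus

$$\vartheta=\frac25\cdot\frac9{10}+\frac{1+\ln2}{10}\cdot\frac{19}{20}-\frac12=\frac{19\ln2-9}{200}>0.\qquad∎$$

*A sequence of traps.* Fix such an $r_\star$ and an integer $K\ge1$, and let $L$ be large. Put $m=3K+2$ and $e_k=3k-1$. We divide the states $1,\dots,m$ into blocks:

- $\mathcal B_0=\{1\}$ has mass $1/2$.
- For $1\le k\le K$, $\mathcal B_k=\{e_k,e_k+1,e_k+2\}$ has masses $L^k(9/5,1,4/3)$ and inner resistances $r_\star$ and $\ln2$.
- $\mathcal B_{K+1}=\{e_{K+1}\}=\{m\}$ has mass $L^{K+1}$.

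The edges $1,e_1,\dots,e_{K+1}$ are called barriers. Their resistances and the mass $\nu_0$ will be chosen later. From now on $\nu$ denotes the vector $(\nu_1,\dots,\nu_m)$.

Let $M^\infty(j)$ be the part of $M$ belonging to the states $1,\dots,m$ when all barriers are infinite. By (8),

$$-\Sigma M^\infty(j)\nu=j. \tag{14}$$

This matrix is block upper triangular. Its diagonal blocks are $-2j_1$, the matrices $L^{-k}M_\star(j|_{\mathcal B_k})$, and $-j_m/\nu_m$.

We work near $j^0:=\Sigma\nu/(\Sigma\nu)_1$, which tends to $\mathbf 1$ as $L\to\infty$. For large $L$ all eigenvalues are simple, and those of earlier blocks are more negative than those of later blocks. For $1\le k\le K+1$ let $-\lambda_k(j)$ be the largest eigenvalue of block $k$. Let $v_k(j)$ be the corresponding eigenvector of $M^\infty(j)$ with sum one. It is nonnegative and vanishes to the right of $\mathcal B_k$.

Put $\lambda_k^0=\lambda_k(j^0)$ and $V_k=\Sigma v_k(j^0)$. By (14), $v_{K+1}(j^0)=\lambda_{K+1}^0\nu$ and $V_{K+1}=j^0$. With the convention $\lambda_0^0:=1$, define for $1\le k\le K+1$

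$$d_k=\frac{\lambda_{k-1}^0-\lambda_k^0}{j^0_{e_k}}>0,\qquad\psi_k(\xi)=\sum_{l=1}^kd_l\,\xi_{e_l}+\nabla\lambda_k(j^0)\cdot\xi. \tag{15}$$

Since $\lambda_{K+1}$ is linear, $\psi_{K+1}(j^0)=1$. Finally, for $1\le k,l\le K$ let

$$\kappa_l=\psi_{K+1}(V_l),\qquad c_{kl}=\psi_k(\kappa_lj^0-V_l).$$

**Lemma 4.** *Let $\gamma_1,\dots,\gamma_K>0$. Suppose that the system*

$$\theta_k-\gamma_k\exp\Big(\sum_{l=1}^Kc_{kl}\theta_l+s\,j_m^0\,\psi_k(j^0)\Big)=0,\qquad k=1,\dots,K, \tag{16}$$

*has $N$ regular zeros with $s=0$, or a fold. Then for large $t$ the barriers and $\nu_0$ can be chosen such that the same holds for $P$.*

*Proof.* Choose $\nu_0$ such that the total mass is $e^t$. Let $r_1=t$ and $r_{e_k}=d_kt+O(\ln t)$, with corrections to be specified. We substitute $j=j^0+\xi/t$. All estimates below refer to $t\to\infty$ and are uniform for bounded complex $(\xi,s)$.

1) *Spectral expansion.* The matrix $M$ is exponentially close to $M^\infty(j)$ supplemented by an absorbing state 0. As the eigenvalues are simple, the same is true of the eigenvalues and eigenvectors. An eigenvalue $-\lambda$ of $M$ with right eigenvector $v$ and left eigenvector $g$ contributes

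$$e^{(1-\lambda)t}\frac{g_1}{g\cdot v}\,v$$

to $p(t)$. The eigenvalue near $-2$ contributes $O(e^{-t})$. On the states $1,\dots,m$ so does the eigenvalue 0, since the invariant distribution is $O(q_1^+)=O(e^{-2t})$ there.

Now let $-\lambda$ belong to a block $k\ge1$. Let $\Delta_i$ be the principal minor of $-M-\lambda$ on the states $0,\dots,i-1$. The three-term recurrence for $g$ gives $q_1^+\cdots q_i^+g_i=\Delta_ig_0$, and hence

$$g_1=q_2^+\cdots q_{e_k}^+\,\frac{\Delta_1}{\Delta_{e_k}}\,g_{e_k}.$$

The quotient $\Delta_{e_k}/\Delta_1$ tends to the determinant of $-M^\infty(j^0)-\lambda$ on the blocks $0,\dots,k-1$. This determinant is positive by the ordering of the eigenvalues. By (8), the product of the rates is asymptotic to a positive constant times $\exp(-\sum_{l\le k}r_{e_l}j_{e_l})$.

The quotient $g_{e_k}/(g\cdot v)$ converges as well. In the limit the supports of $g$ and $v$ overlap only in $\mathcal B_k$. For the largest eigenvalue of the block, the limit is therefore positive by the Perron-Frobenius theorem.

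Since $\sum_{l\le k}d_lj^0_{e_l}=1-\lambda_k^0$, the other eigenvalues of the block give exponentially small contributions. On the states $1,\dots,m$ we thus obtain, for some $\epsilon>0$,

$$p(t)=\sum_{k=1}^{K+1}A_kv_k(j)+O(e^{-\epsilon t}),\qquad A_k=(C_k+o(1))\exp\Big(t-\sum_{l\le k}r_{e_l}j_{e_l}-t\lambda_k(j)\Big). \tag{17}$$

The constants $C_k>0$ do not depend on the corrections.

2) *Choice of the barriers.* We determine $r_{e_1},\dots,r_{e_{K+1}}$ successively from

$$C_k\exp\Big(t-\sum_{l\le k}r_{e_l}j^0_{e_l}-t\lambda_k^0\Big)=\begin{cases}\gamma_k/\big(t(\lambda_k^0-\lambda_{K+1}^0)\big),&k\le K,\\1/\lambda_{K+1}^0,&k=K+1.\end{cases}$$

Then indeed $r_{e_k}=d_kt+O(\ln t)$. After adding $s$ to $r_m$, we get from (15)

$$t(\lambda_k-\lambda_{K+1})A_k\to\gamma_ke^{-\psi_k(\xi)}\quad(k\le K),\qquad\lambda_{K+1}^0A_{K+1}\to e^{-\psi_{K+1}(\xi)-sj_m^0}.$$

3) *The limit equations.* The matrix $\Sigma(M^\infty(j)+\lambda_{K+1}(j))$ has a vanishing last row. Its kernel is spanned by $v_{K+1}(j)$, whose last entry is not zero. Hence the first $m-1$ entries of

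$$-t\,\Sigma\big(M^\infty(j)+\lambda_{K+1}(j)\big)P,$$

together with $P_m/\nu_m$, arise from $P$ by multiplication with an invertible matrix. Note that $\lambda_{K+1}(j)\Sigma\nu=(j_m/j_m^0)j^0$. By (14) and (17), these $m$ functions converge locally uniformly to the left hand sides of

$$\xi-\frac{\xi_m}{j_m^0}j^0-\sum_{k=1}^K\gamma_ke^{-\psi_k(\xi)}V_k=0,\qquad1-e^{-\psi_{K+1}(\xi)-sj_m^0}=0. \tag{18}$$

The last component of the vector equation is trivial and is omitted.

Introduce $\theta_k=\gamma_ke^{-\psi_k(\xi)}$ as additional unknowns. As $\psi_{K+1}(j^0)=1$, the real system (18) then amounts to an invertible linear system for $\xi$, with solution

$$\xi=\sum_{l=1}^K\theta_l(V_l-\kappa_lj^0)-s\,j_m^0\,j^0.$$

Eliminating $\xi$ gives (16). So the regular zeros and folds of (16) yield those of (18), and they persist for large $t$. ∎

It remains to understand the matrix $(c_{kl})$. After scaling, it is almost triangular with positive diagonal.

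**Lemma 5.** *As $L\to\infty$, all $L^lc_{kl}$ remain bounded, $L^lc_{kl}\to0$ for $k>l$, and $L^lc_{ll}\to\vartheta$.*

*Proof.* Let $h<l\le K+1$. The $h$-th diagonal block of $M^\infty(j^0)+\lambda_l^0$ has an inverse of norm $O(L^h)$, and its coupling to block $h+1$ is $O(L^{-h-1})$. Back substitution shows that $v_l(j^0)=O(L^{h-l})$ on $\mathcal B_h$. In particular, $V_l|_{\mathcal B_l}$ tends to the vector $\Sigma v$ of Lemma 3.

Consider an edge $i\ge2$ with $i-1\in\mathcal B_h$. Then $1-(V_l)_i=O(L^{h-l})$, which is trivial for $h\ge l$. By (15), the coefficient of $\xi_i$ in any $\psi_k$ is $O(L^{-h})$, and $\xi_1$ does not occur. Therefore

$$\psi_k(\mathbf 1-V_l)=O(L^{-l}),\qquad1\le k,l\le K+1.$$

Since $j^0=V_{K+1}$, it follows that $\kappa_l=1+O(L^{-l})$ and $c_{kl}=O(L^{-l})$.

Now let $k\ge l$. The functional $\psi_{K+1}$ vanishes on $\kappa_lj^0-V_l$, so we may replace $\psi_k$ by $\psi_k-\psi_{K+1}$ in the definition of $c_{kl}$. As $V_l$ vanishes to the right of $\mathcal B_l$, the sum in (15) telescopes, and

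$$c_{kl}=\nabla\lambda_k(j^0)\cdot(\kappa_lj^0-V_l)-\kappa_l\lambda_k^0.$$

This is $O(L^{-k})$, and for $k=l$ it equals $L^{-l}(\vartheta+o(1))$. ∎

**Proposition 6.** *For every $K$ there is a chain for which $P$ has $2^K$ regular zeros with $s=0$. There is also a chain for which $P$ has a fold with $s=0$.*

*Proof.* Along a sequence $L\to\infty$ the numbers $L^lc_{kl}$ converge to limits $\bar c_{kl}$. Substitute $\theta_k=L^k\bar\theta_k$ and $\gamma_k=L^k\bar\gamma_k$. By Lemma 5, system (16) with $s=0$ tends to

$$\bar\theta_k=\bar\gamma_k\exp\Big(\sum_{l>k}\bar c_{kl}\bar\theta_l\Big)e^{\vartheta\bar\theta_k},\qquad k=1,\dots,K.$$

The equation $\theta=\gamma e^{\vartheta\theta}$ has two simple roots if $0<\gamma<1/(e\vartheta)$. Choosing $\bar\gamma_K,\bar\gamma_{K-1},\dots,\bar\gamma_1$ small enough, in this order, we get $2^K$ solutions. Their Jacobians are triangular and invertible. So they persist for some large $L$, and Lemma 4 gives the first claim.

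For the second claim take $K=1$ and $L$ large. Then $c_{11}>0$ and $\psi_1(j^0)=1+O(1/L)\ne0$. With $\gamma_1=1/(ec_{11})$, equation (16) has a fold at $(\theta,s)=(1/c_{11},0)$. We apply Lemma 4 and absorb the resulting value of $s$ into $r_m$. ∎

## 4. Non-identifiability of the drift

We return to general $\sigma,T>0$. For bounded $D$ we regard $F$ as a map from $C(\overline D)$ to $C^1(\overline D)$, and write $C^1_\diamond$ for the functions in $C^1(\overline D)$ with integral zero.

**Theorem 7.** *For every $N$ there is $c_N>0$ with the following property. Let $D$ be $\mathbb R$ or a bounded open interval, and let (6) hold with $c=c_N$. Then there are distinct drifts $\mu_1,\dots,\mu_N\in C^\infty(\overline D)$, not required to be bounded if $D=\mathbb R$, such that the diffusions are positive recurrent and*

$$F(\mu_1)=\dots=F(\mu_N)=:\rho.$$

*If $D$ is bounded, each $F'[\mu_i]:C(\overline D)\to C^1_\diamond$ is an isomorphism, and every probability density in a $C^1$-neighborhood of $\rho$ has at least $N$ preimages.*

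*Proof.* We rescale as in Section 2. The first part follows from Proposition 6 with $2^K\ge N$, Proposition 2 and (7).

Let $D$ be bounded. By Lemma 1 and step 4 of the proof of Proposition 2, the flux $J(\mu)=B_\mu F(\mu)$ is an analytic map from a neighborhood of $\mu_i$ in $C(\overline D)$ to $\mathbb Y$. As $F(\mu)$ is the solution of $u'=\mu u+J(\mu)$ with $\int u=1$, the map $F$ is analytic with values in $C^1(\overline D)$.

Likewise $H(\cdot,s)$ extends to $C(\overline D)$, where it differs from the identity by a map into $\mathbb Y$. So at a regular zero, $\partial_jH$ is invertible on $C(\overline D)$ too. Differentiating (7) at a zero gives

$$\partial_jH\,\phi=B_\mu F'[\mu](\phi/\rho^s). \tag{19}$$

Since $B_\mu:C^1_\diamond\to C(\overline D)$ is an isomorphism, so is $F'[\mu_i]$. The last claim follows from the inverse function theorem. ∎

The drifts in Theorem 7 might still be separated by prior knowledge of a small ball containing the truth. The next theorem provides a center for which no radius is small enough.

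**Theorem 8.** *There is an absolute constant $c>0$ such that for bounded $D$ and under (6) there exists $\mu_*\in C^\infty(\overline D)$ with the following properties.*

1. *There is $h\in C^\infty(\overline D)$ with $F'[\mu_*]h=0$ and $F(\mu_*+\theta h)\ne F(\mu_*)$ for all small $\theta\ne0$.*
2. *There are smooth drifts $\mu_k\ne\tilde\mu_k$, both converging to $\mu_*$ in $C^\infty(\overline D)$, such that $F(\mu_k)=F(\tilde\mu_k)$ and $F'[\mu_k]$ is injective.*

*Proof.* By Propositions 6 and 2, $H$ has a fold. Let $(j(\tau),s(\tau))$ be the curve of zeros through it, and put $\mu(\tau)=\mu_{j(\tau),s(\tau)}$. This curve extends holomorphically to small complex $\tau$ and is bounded in every $C^k(\overline D)$. By interpolation and Cauchy's formula it is holomorphic in each of these spaces.

Set $\mu_*=\mu(0)$ and $h=\mu'(0)=-j'(0)/\rho^{s(0)}$. By (19), $F'[\mu_*]h=0$. We have $\mu_*+\theta h=\mu_{j(0)+\theta j'(0),\,s(0)}$, and $j(0)$ is an isolated zero of $H(\cdot,s(0))$. Together with (7) this proves part 1.

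As $s'(0)=0\ne s''(0)$, there are sequences $\tau_k<0<\tilde\tau_k$ tending to 0 with $s(\tau_k)=s(\tilde\tau_k)$. The drifts $\mu(\tau_k)$ and $\mu(\tilde\tau_k)$ are distinct and have the same image. The corresponding zeros are regular, so $F'[\mu(\tau_k)]$ is injective as in the proof of Theorem 7. ∎

**Corollary 9.** *Suppose that $n$ independent copies of $X_T$ are observed.*

1. *In the setting of Theorem 7 with $N\ge2$, let $\Delta$ be the least distance between two of the $\mu_i$ in any metric. For every $n$ and every estimator there is an $i$ such that, under $\mu_i$, the error is at least $\Delta/2$ with probability at least $1-1/N$.*
2. *In the setting of Theorem 8, let $\mathfrak B$ be any ball with center $\mu_*$ in a Sobolev space $H^r(D)$, $r\ge1$. Then (4) fails on $\mathfrak B$ for every $\eta$, and (5) with $u^\dagger=F(\mu_*)$ fails for all $C$ and $\eta$. Some smooth $\mu^\dagger\in\mathfrak B$ violates (3) on $\mathfrak B$ for all $\beta$ and $\Lambda$. The minimax $L^2$ risk over $\mathfrak B$ does not tend to zero.*
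3. *In the one-parameter model $\mu_*+\theta h$ of Theorem 8, no estimator of $\theta$ converges faster than $n^{-1/4}$ uniformly near $\theta=0$.*

*Proof.* 1) The data have the same law under all $\mu_i$, and the open balls of radius $\Delta/2$ around the $\mu_i$ are disjoint.

2) Take $k$ so large that $\mu_k,\tilde\mu_k\in\mathfrak B$. For this pair the right hand side of (4) vanishes, but the left hand side does not. For $\mu=\mu_*$ and $\tilde\mu=\mu_*+\theta h$, inequality (5) would imply $F(\mu_*+\theta h)=F(\mu_*)$, contradicting Theorem 8.

Let $\mu^\dagger$ be one of $\mu_k,\tilde\mu_k$ with maximal norm. Inserting the other into (3) gives a positive left hand side and a nonpositive right hand side. The claim on the risk follows as in part 1.

3) We have $\|F(\mu_*+\theta h)-F(\mu_*)\|_\infty=O(\theta^2)$, and $F(\mu_*)$ is bounded away from zero. So the Kullback-Leibler divergence of the two samples is $O(n\theta^4)$. Let $\theta_n=\epsilon n^{-1/4}$ with $\epsilon$ small. By Pinsker's inequality, the laws of the samples under $0$ and $\theta_n$ have total variation distance at most $1/2$. Under one of these two parameters, every estimator therefore has an error of at least $\theta_n/2$ with probability at least $1/4$. ∎

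## 5. Conclusions

A scalar drift can be read off from the invariant density. In contrast, for a known interior starting point and any finite time, the density at that time may be shared by arbitrarily many smooth drifts. On a bounded interval this happens for an open set of densities, and the tangential cone conditions fail near some smooth drift. The general convergence theorems of [5] are not affected. To apply them to an ensemble observed at one time, however, one needs restrictions on the drift beyond smoothness, or additional data.

Our drifts depend on $T$, and we have not estimated their size. They do not contradict the good reconstructions of a moderate drift in [5]. We leave open the case of bounded drifts on $\mathbb R$, a start on a reflecting boundary, and initial distributions whose support is not small compared with $\sigma\sqrt T$.

## References

[1] A. N. Borodin and P. Salminen. *Handbook of Brownian Motion: Facts and Formulae.* Birkhäuser, Basel, second edition, 2002.

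[2] J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

[3] D. Cen, W. Zhang, and Z. Zhang. An efficient iteration method to reconstruct the drift term from the final measurement. arXiv:2510.10940, 2025.

[4] M. Cristofol and A. Kawano. Inverse problems for the diffusion equation with one time observation. arXiv:2609.18814, 2026.

[5] F. Dunker and T. Hohage. On parameter identification in stochastic differential equations by penalized maximum likelihood. *Inverse Problems*, 30:095001, 2014. arXiv:1404.0651.

[6] E. Ekström, D. Hobson, S. Janson, and J. Tysk. Can time-homogeneous diffusions produce any distribution? *Probab. Theory Related Fields*, 155:493–520, 2013.

[7] V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770, 2025.

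[8] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72:21–37, 1995.

[9] T. Hohage and F. Werner. Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data. *Numer. Math.*, 123:745–779, 2013.

[10] V. Isakov. Inverse parabolic problems with the final overdetermination. *Comm. Pure Appl. Math.*, 44:185–209, 1991.

[11] I. S. Kac and M. G. Krein. On the spectral functions of the string. *Amer. Math. Soc. Transl. (2)*, 103:19–102, 1974.

[12] A. B. Kostin. Counterexamples in inverse problems for parabolic, elliptic, and hyperbolic equations. *Zh. Vychisl. Mat. Mat. Fiz.*, 54(5):779–792, 2014.

[13] G. Moore and A. Spence. The calculation of turning points of nonlinear equations. *SIAM J. Numer. Anal.*, 17:567–576, 1980.

[14] N. D. Nguyen and V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

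[15] J. M. Noble. Time homogeneous diffusions with a given marginal at a deterministic time. *Stochastic Process. Appl.*, 123:675–718, 2013.

[16] D. L. Scharfetter and H. K. Gummel. Large-signal analysis of a silicon Read diode oscillator. *IEEE Trans. Electron Devices*, 16:64–77, 1969.

[17] D. Tenbrinck, N. Uesseler, P. Wacker, and B. Wirth. On MAP estimates and source conditions for drift identification in SDEs. arXiv:2507.18443, 2025.
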